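# Optimal Recursive Confidence Regions and the Price of Dynamic Programming under Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive robust control makes a minimax problem with a fixed unknown parameter solvable by dynamic programming. It does so by letting Nature choose a new parameter at each step from a recursively updated confidence region. Bielecki, Chen, Cialenco, Cousin and Jeanblanc conjectured that this never increases the minimax value. For regular Markov models with bounded log-densities, we show that the conjectured inequality fails for every rectangular family of models whose value bounds the true expected loss up to a fixed tolerance. We then find the best inequality that can replace it, with its sharp constant $\Gamma$, a functional of the conditional Fisher information. The optimum is attained by recursive confidence ellipsoids whose squared radius at time $t$ is about $2\log\log(T/t)/t$, where $T$ is the horizon. In particular, the best multiplicative factor in the conjectured inequality is $\exp(\Theta(\sqrt T))$, and the threshold below which a small minimax risk is guaranteed to remain small is $T^{-(\Gamma+o(1))\log\log T}$.

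**Keywords:** recursive confidence regions; adaptive robust control; rectangularity; time consistency; confidence sequences; Markov chains.

**MSC2020:** 62M05, 62F25, 62L12, 93E35, 90C39.

## 1 Introduction

Consider a controller who observes a Markov chain $Z$ up to time $T$. The transition kernel depends on a parameter $\theta\in\boldsymbol\Theta$, which is unknown and does not change. If the control $\varphi$ produces the loss $\ell^\varphi(Z)$, the classical robust value is
$$V^{R}=\inf_\varphi\ \sup_{\theta\in\boldsymbol\Theta}\ \mathbb E_\theta\,\ell^\varphi .$$
The robust Bellman equation does not compute this value. That equation requires a *rectangular* family of models, in which Nature's choices after different histories can be combined freely [ES03, Iye05, NE05]. Without rectangularity, robust problems are computationally hard in general [WKR13].

Bielecki, Chen and Cialenco [BCC17] constructed recursive confidence regions in order to get around this obstacle. In the adaptive robust control of [BCCCJ19], Nature chooses the parameter of each transition from the current region. The resulting family is rectangular, and its value $V^{AR}$ solves a Bellman equation with a finite-dimensional state. In Remark 3.3 of the arXiv version of [BCCCJ19] it is conjectured that
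$$V^{AR}\le V^{R},\tag{1.1}$$
so that dynamic programming would be obtained with no extra conservatism.

A particular system of regions can be shown to violate (1.1) by a short computation (Example 6.1). This leaves the questions behind the conjecture open. How much conservatism must *any* robust dynamic program add, if it is to protect against the true model? Are confidence regions the best way to build one? If so, how large should they be? We answer these questions.

The closest earlier work that we know is [IPS15], on the best multiplicative constants with which time-consistent risk measures bound inconsistent ones on a given scenario tree. The present paper differs in that we allow a tolerance $\alpha$, which makes learning possible, and we determine the dependence on the horizon and on the statistical model. Rectangular families that learn from likelihoods appear in [ES07]. Regions with simultaneous coverage at all times go back to [DR67]; see [HRMS21]. We know of no earlier optimality theorem for such regions as a device for dynamic programming.

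For losses in $[0,1]$, write $V^R=e^{-y}$, $L=\max\{3,\log(T/y)\}$ and $\Lambda=L\log L$. Let $\Gamma\in[1,d]$ be the constant defined in (2.1). Our contributions are as follows.

- We construct recursive confidence ellipsoids such that, in every control problem, $V^R\le V^{AR}+\alpha$ and, for $y\ge1$,
$$\sqrt{\log(1/V^{AR})}\ \ge\ \sqrt y-\sqrt{(\Gamma+\varepsilon)\Lambda+C}.\tag{1.2}$$
Nothing is assumed about the controlled system or about the form of the loss.
- We prove that no rectangular family with tolerance $\alpha<1$ satisfies (1.2) with a constant smaller than $\Gamma$. This holds separately at each level $y$ from $\Gamma\log T\log\log T$ to $o(T)$. The competing family may use the whole history, and its kernels need not belong to the model.

The ellipsoids have an unusual calibration. Their confidence level *decreases* as the horizon approaches, according to an iterated logarithm of $T/t$ rather than of $t$.

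Several familiar ideas enter the proofs. The upper bound uses Rényi moment bounds as in [ACD15, BS16], the likelihood envelope of [Sht87], and the fact that following the leader never beats the best fixed choice in hindsight (cf. [REGK14]). The lower bound uses a change of measure over many time scales, in the spirit of [Far64], and random coding [Sha48].

Section 2 sets up the problem. Section 3 constructs the point estimators, and Section 4 the regions, for which we prove (1.2). Section 5 proves optimality. Examples are given in Section 6. Standard facts and two proofs are collected in the Appendix.

## 2 Preliminaries

Let $(E,\nu)$ be a standard Borel probability space, and let $\boldsymbol\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. The initial state $Z_0$ is given, and $Z_1,\dots,Z_T$ is the canonical process on $E^T$. A quantity indexed by $t$ is *predictable* if it is a measurable function of $Z_0,\dots,Z_{t-1}$.

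**Assumption M.** Under $\mathbb P_\theta$, the process $Z$ is a time-homogeneous Markov chain with transition density $p_\theta(x,x')$ with respect to $\nu$.

**R1.** The model is defined for $\theta$ in a neighborhood of $\boldsymbol\Theta$. There, $\log p_\theta(x,x')$ is three times continuously differentiable in $\theta$, and it is uniformly bounded together with these derivatives.

By R1 the chain has a unique invariant density $\pi_\theta$, which is bounded away from zero. Let $\psi_t(\theta)$ and $\Psi_t(\theta)$ be the gradient and the Hessian of $\log p_\theta(Z_{t-1},Z_t)$. Put
$$I(\theta,x)=\mathbb E_\theta[\psi_t(\theta)\psi_t(\theta)^\top\mid Z_{t-1}=x],\qquad I(\theta)=\int I(\theta,x)\pi_\theta(x)\,\nu(dx).$$
Differentiation under the integral shows that, under $\mathbb P_\theta$, the conditional means of $\psi_t(\theta)$ and $\Psi_t(\theta)$ are $0$ and $-I(\theta,Z_{t-1})$.

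**R2.** $I(\theta)$ is positive definite for each $\theta\in\boldsymbol\Theta$.

**R3.** Distinct points of $\boldsymbol\Theta$ give distinct elements $p_\theta$ of $L^1(\nu\otimes\nu)$.

With $|v|_A^2=v^\top Av$, define
$$\gamma(\theta,x)=\max_{v\ne0}\frac{|v|^2_{I(\theta,x)}}{|v|^2_{I(\theta)}},\qquad \Gamma=\max_{\theta\in\boldsymbol\Theta}\int\gamma(\theta,x)\pi_\theta(x)\,\nu(dx).\tag{2.1}$$
Fixing $v$ gives $\Gamma\ge1$. Bounding the largest eigenvalue by the trace gives $\Gamma\le d$.

A *loss* is a measurable function $\ell:E^T\to[0,1]$, and we put $\mathcal R(\ell)=\sup_\theta\mathbb E_\theta\ell$. A *strategy* of Nature is a sequence $q=(q_t)_{t\le T}$ of predictable probability densities with respect to $\nu$. It defines a law $\mathbb Q^q$ on $E^T$.

**Definition 2.1.** A non-empty family $\mathcal K$ of strategies is *rectangular* if it contains $(q_t^{i_t})_{t\le T}$ whenever $q^1,\dots,q^n\in\mathcal K$ and $i_t\in\{1,\dots,n\}$ is predictable. We put $\mathcal E_{\mathcal K}(\ell)=\sup_{q\in\mathcal K}\int\ell\,d\mathbb Q^q$. The family is *$\alpha$-valid* if
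$$\mathbb E_\theta\ell\le\mathcal E_{\mathcal K}(\ell)+\alpha\quad\text{for all }\theta\in\boldsymbol\Theta\text{ and all losses }\ell .$$

Any prescription of a set of admissible transition densities after each history yields a rectangular family. Validity says that the value of the dynamic program bounds the true expected loss, up to $\alpha$.

**Definition 2.2.** A *confidence sequence* of level $1-\alpha$ is an adapted sequence of non-empty random compact sets $\mathcal T_t\subset\boldsymbol\Theta$, $0\le t<T$, such that $\mathbb P_\theta(\theta\in\mathcal T_t\text{ for all }t)\ge1-\alpha$ for every $\theta$. Its *adaptive robust family*, also denoted by $\mathcal T$, consists of the strategies $q_t=p_{\vartheta_t}(Z_{t-1},\cdot)$ with predictable $\vartheta_t\in\mathcal T_{t-1}$.

This family is rectangular. It is $\alpha$-valid because Nature may play $\theta$ for as long as $\theta$ stays in the regions.

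A *control problem* is any collection of losses $(\ell^\varphi)$. Its two values are $V^R=\inf_\varphi\mathcal R(\ell^\varphi)$ and $V^{\mathcal K}=\inf_\varphi\mathcal E_{\mathcal K}(\ell^\varphi)$. This covers all systems driven by $Z$ under adapted controls. Define
$$F_{\mathcal K}(y)=\sup\{\mathcal E_{\mathcal K}(\ell):\ \mathcal R(\ell)\le e^{-y}\},\qquad G_{\mathcal K}(y)=\sqrt y-\sqrt{\log(1/F_{\mathcal K}(y))}.$$
We call $G_{\mathcal K}$ the *gap*.

**Remark 2.3.** Rescaling $\ell$ gives $F_{\mathcal K}(y-\delta)\le e^\delta F_{\mathcal K}(y)$. Hence $V^R\le e^{-y}$ implies $V^{\mathcal K}\le F_{\mathcal K}(y)$ in every control problem. Problems with a single control show that $F_{\mathcal K}$ is the smallest function with this property. Thus (1.1) holds for all problems exactly when $G_{\mathcal T}\le0$. We always have $G_{\mathcal K}(y)\le\sqrt y$.

From now on $\alpha\in(0,1)$ is fixed. Positive constants $C,c$ may depend on the model, on $\alpha$, and on the accuracy parameters $\varepsilon,\eta$. They never depend on $T$, $y$, $\theta$ or $\mathcal K$. For $y\ge1$ let
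$$L(y)=\max\{3,\log(T/y)\},\qquad\Lambda(y)=L(y)\log L(y),$$
so that $\Lambda(1)=\log T\log\log T$ for large $T$. By considering $y\le\sqrt T$ and $y>\sqrt T$ separately, we see that
$$y\ge\Lambda(y)\quad\Longrightarrow\quad y\ge\sqrt{y\Lambda(y)}\ge c\Lambda(1).\tag{2.2}$$
Finally, let $\bar p=\max_\theta\prod_{t\le T}p_\theta(Z_{t-1},Z_t)$. By R1, $\bar p$ is at most a constant times the sum of the likelihoods over a $1/T$-net of $\boldsymbol\Theta$. Hence, for all measurable $\ell\ge0$,
$$\mathcal R(\ell)\le\int\ell\,\bar p\;d\nu^{\otimes T}\le CT^d\,\mathcal R(\ell).\tag{2.3}$$

## 3 Recursive point estimators

The Bellman equation runs the estimator on data generated by Nature, which need not resemble data from any $\mathbb P_\theta$. We therefore need an estimator that is accurate under the model and also satisfies a bound on every path.

Fix $\eta\in(0,1)$ and put
$$n_0=\lceil\log T\rceil,\quad m_0=0,\quad m_1=n_0,\quad m_{k+1}=\lceil(1+\eta)m_k\rceil\ \ (k\ge1),\quad t_k=n_0+m_k .$$
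Let $K$ be the last index with $t_K<T$. *Block* $k$ consists of the times $t_k<t\le t_{k+1}\wedge T$.

### 3.1 The base estimator

**Proposition 3.1.** *There is a bounded measurable $g:E^2\to\mathbb R^N$, for some $N$, whose stationary mean $\mu(\theta)$ satisfies $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$ on $\boldsymbol\Theta$. If $a_0$ minimizes $|\mu(\cdot)-n_0^{-1}\sum_{t\le n_0}g(Z_{t-1},Z_t)|$ over $\boldsymbol\Theta$, then*
$$\sup_\theta\mathbb P_\theta\big(|a_0-\theta|>n_0^{-9/20}\big)\to0\quad\text{as }T\to\infty .$$

The proof is in Appendix A.2. Here and below, ties are broken lexicographically.

### 3.2 An estimator dominated by the likelihood

We use a block form of recursive maximum likelihood (cf. [LS83]). Starting from $a_0$ and $D_0=0$, define quadratic polynomials
$$D_{k+1}(\theta)=D_k(\theta)+\sum_{t\in\text{block }k}\Big[\psi_t(a_k)^\top(\theta-a_k)+\tfrac12(\theta-a_k)^\top\Psi_t(a_k)(\theta-a_k)\Big].\tag{3.1}$$
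At time $t_{k+1}<T$, let $a_{k+1}$ maximize $D_{k+1}$ over $\boldsymbol\Theta$. We *accept* $a_{k+1}$ if
$$|a_{k+1}-a_k|\le m_{k+1}^{-2/5}\quad\text{and}\quad\sum_{t\in\text{block }k}\gamma(a_k,Z_{t-1})\le(\Gamma+\eta)(m_{k+1}-m_k).\tag{3.2}$$
At the first rejection the recursion *halts* for good. The point $a_0$ is accepted at time $t_0$ by convention. Let $\hat\theta_t$ be the last point accepted by time $t$, and let it be a fixed point of $\boldsymbol\Theta$ for $t<t_0$.

**Proposition 3.2.** *On every path and for every $n\le T$,*
$$\prod_{t\le n}p_{\hat\theta_{t-1}}(Z_{t-1},Z_t)\le T^C\prod_{t\le n}p_{\hat\theta_n}(Z_{t-1},Z_t).$$

*Proof.* The factors with $t\le t_0$ contribute a ratio of at most $e^{Cn_0}\le T^C$. Suppose that $n>t_0$ and $\hat\theta_n=a_k$. The factors with $t>t_k$ agree on the two sides. By (3.2), for $j<k$,
$$|a_k-a_j|\le\sum_{i>j}m_i^{-2/5}\le Cm_{j+1}^{-2/5}.$$
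Taylor's formula therefore gives
$$\sum_{t_0<t\le t_k}\log\frac{p_{a_k}}{p_{\hat\theta_{t-1}}}(Z_{t-1},Z_t)\ \ge\ D_k(a_k)-C\sum_{j<k}m_{j+1}^{1-6/5}\ \ge\ D_k(a_k)-C .$$
Finally, $D_{j+1}(a_{j+1})\ge D_{j+1}(a_j)=D_j(a_j)$, so $D_k(a_k)\ge0$. $\square$

**Proposition 3.3.** *There is a constant $\kappa_*\ge1$ with the following property. Put*
$$\kappa_k=2(1+\eta)^3\log(K-k+1)+\kappa_* .\tag{3.3}$$
*For all large $T$ and every $\theta\in\boldsymbol\Theta$, with $\mathbb P_\theta$-probability at least $1-\alpha$, the recursion never halts and $m_k|a_k-\theta|^2_{I(a_k)}\le\kappa_k$ for all $1\le k\le K$.*

See Appendix A.2 for the proof.

## 4 Recursive construction of confidence regions

The regions are produced by the following scheme.

> **Initial phase.** Accumulate $\sum g(Z_{t-1},Z_t)$ and compute $a_0$ at time $t_0$. Put $\mathcal T_t=\boldsymbol\Theta$ for $t<t_1$.
>
> **Step $t>t_0$.** Add the $t$-th terms to the coefficients of (3.1) and to the sum in (3.2). At the end of a block, compute and test the new center, and reset that sum.
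>
> **Output for $t_k\le t<t_{k+1}$, $k\ge1$.** If the recursion has halted, put $\mathcal T_t=\{\hat\theta_t\}$. Otherwise put
> $$\mathcal T_t=\big\{\theta\in\boldsymbol\Theta:\ m_k|\theta-a_k|^2_{I(a_k)}\le\kappa_k\big\}.\tag{4.1}$$

After the initial phase, the state consists of a quadratic polynomial, a center, one running sum and a flag. Its dimension does not depend on $T$. It is updated as a function of $t$ and $(Z_{t-1},Z_t)$, which is the kind of recursion used in the adaptive robust Bellman equation.

We measure the freedom left to Nature by
$$r_t=\max_{\theta\in\mathcal T_{t-1}}|\theta-\hat\theta_{t-1}|,\qquad b_t=\tfrac12\max_{\theta\in\mathcal T_{t-1}}|\theta-\hat\theta_{t-1}|^2_{I(\hat\theta_{t-1},Z_{t-1})}.$$

**Lemma 4.1.** *Given $\varepsilon>0$, let $\eta$ be small enough and $T$ large. On every path, for $t_1\le y\le T$ and $L=L(y)$,*
$$\sum_{t\le y}r_t\le C\log T+C\sqrt{y\log L},\qquad\sum_{t>y}r_t^3\le\frac{C(\log L)^{3/2}}{\sqrt y},\qquad\sum_{t>y}b_t\le(\Gamma+\varepsilon)\Lambda(y)+C .$$

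*Proof.* If $t$ is in block $k\ge1$, then $m_k\le t\le Cm_k$. Since $(1+\eta)^{K-k}m_k\le T$,
$$K-k+1\le\frac{L(t)}{\log(1+\eta)}+C,\qquad\kappa_k\le2(1+\eta)^3\log L(t)+C.\tag{4.2}$$
Thus $r_t^2\le C\log L(t)/t$ for $t>t_1$, while $r_t\le C$ for all $t$. The first two bounds follow, because $\log L(t)\le\log L+\log(y/t)$ for $t\le y$, and $L(t)\le L$ for $t>y$.

In block $k$ we have $b_t\le\kappa_k\gamma(a_k,Z_{t-1})/(2m_k)$ before halting, and $b_t=0$ afterwards. A block that passes (3.2) contributes at most $\frac12\kappa_k(\Gamma+\eta)(\eta+1/n_0)$. At most one other block contributes, namely the one that causes the halt or the last one, and its contribution is at most $C\kappa_k$. By (4.2) and the inequality $\log(1+\eta)\ge\eta/(1+\eta)$,
$$\sum_{t>y}b_t\le(1+\eta)^5(\Gamma+\eta)L\log L+CL .$$
Choose $\eta$ so that $(1+\eta)^5(\Gamma+\eta)\le\Gamma+\varepsilon/2$, and use $CL\le\frac\varepsilon2L\log L+C'$. $\square$

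**Theorem 4.2.** *Assume M and R1–R3, and let $\varepsilon\in(0,1)$. For a suitable $\eta$ and all large $T$, the regions (4.1) have the following properties.*

1. *They form a confidence sequence of level $1-\alpha$. Hence $V^R\le V^{\mathcal T}+\alpha$ in every control problem.*
2. *$\mathcal E_{\mathcal T}(\ell)\le e^{C\sqrt T}\mathcal R(\ell)$ for every measurable $\ell\ge0$, bounded or not.*
3. *$G_{\mathcal T}(y)\le\sqrt{(\Gamma+\varepsilon)\Lambda(y)+C}$ for all $y\ge1$.*

*Proof.* Part 1 is Proposition 3.3.

Let $\mathbb P^0$ be the law of the strategy $p_{\hat\theta_{t-1}}(Z_{t-1},\cdot)$. Proposition 3.2 and (2.3) give
$$\mathbb E^0\ell\le T^C\mathcal R(\ell).\tag{4.3}$$
Fix a predictable choice $\vartheta_t\in\mathcal T_{t-1}$, with law $\mathbb Q$. Then $d\mathbb Q/d\mathbb P^0=\exp\sum_tX_t$, where
$$X_t=\log\frac{p_{\vartheta_t}}{p_{\hat\theta_{t-1}}}(Z_{t-1},Z_t),\qquad|X_t|\le Cr_t .$$
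Lemma 4.1 with $y=T$ now proves part 2.

For part 3, put $\rho=(\Gamma+\varepsilon)\Lambda(y)+A$, where $A$ is a large constant. Since $\varepsilon$ is arbitrary, it suffices to prove $G_{\mathcal T}(y)\le(1+\varepsilon)\sqrt\rho$. This is trivial if $\sqrt y\le(1+\varepsilon)\sqrt\rho$, and it follows from part 2 if $y>T$. In the remaining case $t_1\le y\le T$, by (2.2). Put $\beta=\sqrt{y/\rho}>1$.

Let $f_t(s)=\log\mathbb E^0[e^{sX_t}\mid Z_0,\dots,Z_{t-1}]$. Then
$$f_t(0)=f_t(1)=0,\qquad f_t''(0)\le2b_t+Cr_t^3,\qquad|f_t'''|\le Cr_t^3 .$$
The last bound holds everywhere, since $f_t'''$ is a third central moment of $X_t$ under a tilted law. The remainder formula for linear interpolation at $0$ and $1$ gives
$$f_t(\beta)\le\beta(\beta-1)(b_t+C\beta r_t^3).$$
As $\beta\le\sqrt{y/\Lambda(y)}$, Lemma 4.1 yields $\beta\sum_{t>y}r_t^3\le C$. For large $A$ it follows that $\sum_{t>y}f_t(\beta)\le\beta(\beta-1)\rho$ on every path. Consequently
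$$\mathbb E^0\exp\Big(\beta\sum_{t>y}X_t\Big)\le e^{\beta(\beta-1)\rho}.$$

Let $\ell$ be a loss with $\mathcal R(\ell)\le e^{-y}$. Bound $\sum_{t\le y}X_t$ by Lemma 4.1, and apply Hölder's inequality to the remaining factor. Using $\ell^{\beta/(\beta-1)}\le\ell$ and (4.3), we get
$$-\log\int\ell\,d\mathbb Q\ \ge\ \frac{\beta-1}\beta\,y-(\beta-1)\rho-B=(\sqrt y-\sqrt\rho)^2-B,$$
where $B=C\log T+C\sqrt{y\log L(y)}$ and $C$ does not depend on $A$.

The ratio $\rho/\log L(y)$ tends to infinity with $A$, uniformly in $y$. Together with (2.2), this gives $B\le\frac12\varepsilon^2\sqrt{y\rho}$ once $A$ and $T$ are large. On the other hand,
$$(\sqrt y-\sqrt\rho)^2-\big(\sqrt y-(1+\varepsilon)\sqrt\rho\big)^2\ge\varepsilon\sqrt\rho\,(\sqrt y-\sqrt\rho)\ge\tfrac12\varepsilon^2\sqrt{y\rho}.$$
Hence $\log(1/F_{\mathcal T}(y))\ge(\sqrt y-(1+\varepsilon)\sqrt\rho)^2$, as required. $\square$

## 5 Optimality among all rectangular families

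Throughout this section we assume M and R1–R3.

**Theorem 5.1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that every $\alpha$-valid rectangular family $\mathcal K$ satisfies*
$$G_{\mathcal K}(y)\ge\sqrt{(\Gamma-\varepsilon)\Lambda(y)}\qquad\text{whenever }\ \Gamma\Lambda(1)\le y\le cT .$$

For families built from confidence sequences, Nature can even make an extremely rare event likely.

**Theorem 5.2.** *Let $\varepsilon\in(0,1)$ and let $T$ be large. For every confidence sequence $\mathcal T$ of level $1-\alpha$, recursive or not, there is an event $A$ with*
$$\sup_\theta\mathbb P_\theta(A)\le T^{-(\Gamma-\varepsilon)\log\log T}\qquad\text{and}\qquad\mathcal E_{\mathcal T}(\mathbb 1_A)\ge1-\alpha-\varepsilon .$$

**Corollary 5.3.** *For large $T$, the following hold.*

1. *Inequality (1.1) fails in some problem for every $\alpha$-valid rectangular family.*
2. *Consider the factors $M$ for which some $\alpha$-valid rectangular family satisfies $V^{\mathcal K}\le MV^R$ in all problems. Their infimum lies between $e^{c\sqrt T}$ and $e^{C\sqrt T}$.*
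3. *If $\Gamma'>\Gamma$, there are recursive confidence sequences for which $V^R\le T^{-\Gamma'\log\log T}$ forces $V^{\mathcal T}\to0$, uniformly over problems. If $\Gamma'<\Gamma$, no confidence sequences have this property.*

*Proof.* Theorem 5.1 at $y=cT$ gives $F_{\mathcal K}(y)\ge e^{-y+c'\sqrt T}$. With part 2 of Theorem 4.2, this proves 1 and 2. Statement 3 follows from part 3 of Theorem 4.2 and from Theorem 5.2. $\square$

The proofs of the two theorems have two parts. First, validity forces Nature's options to include, at most times, kernels close to the boundary of an ellipsoid. Second, Nature uses these kernels to imprint a sequence of signs on the data. For a random sequence of signs the data look ordinary, so the family cannot react by withdrawing the options. For a fixed sequence, the imprint is very unlikely under every $\mathbb P_\theta$.

### 5.1 Neighbors of a surviving parameter survive

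Fix $\eta\in(0,1/20)$. Choose a closed ball $B$ in the interior of $\boldsymbol\Theta$, a finite symmetric set $U$ spanning $\mathbb R^d$, and a measurable map $u:E\to U$, such that for all $\theta\in B$,
$$\max_{v\in U}|v|_{I(\theta)}\le1,\qquad\int|u(x)|^2_{I(\theta,x)}\pi_\theta(x)\,\nu(dx)\ge(1-\eta)\Gamma .\tag{5.1}$$
To do so, take an interior point $\theta_0$ that nearly attains (2.1). Let $U$ be a fine net of an $I(\theta_0)$-sphere of radius slightly less than one, let $u(x)$ maximize $|v|_{I(\theta_0,x)}$ over $U$, and use continuity in $\theta$.

Let $\Gamma\Lambda(1)\le y\le T$, and write $L=L(y)$ and $\Lambda=\Lambda(y)$. In this section, asymptotic notation refers to $L\to\infty$, uniformly in everything except the model, $\alpha$ and $\eta$. Note that $L\to\infty$ forces both $T\to\infty$ and $y\to\infty$.

Put $s_0=\lceil y\rceil$ and $s_k=\lceil(1+\eta)s_{k-1}\rceil$, and let $J$ be the last index with $s_J\le T$. *Stage* $k\in\{1,\dots,J\}$ consists of the times $s_{k-1}<t\le s_k$. Let
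$$\delta_k^2=2(1-\eta)\log L/s_k .$$
Put $\delta(t)=\delta_k$ in stage $k$, and $\delta(t)=0$ outside the stages. Since $y\ge\Lambda$,
$$\frac{(1-o(1))L}\eta\le J\le CL,\qquad\delta(t)^2\le\frac{2\log L}y\le\frac2L,\qquad\sum_t\delta(t)^2\le C\Lambda,\qquad\sum_t\delta(t)^4=o(1).\tag{5.2}$$

**Lemma 5.4.** *Let $\mathcal A_1\supset\dots\supset\mathcal A_J$ be random closed subsets of $\boldsymbol\Theta$, possibly empty, with $\mathcal A_k$ determined by $Z_0,\dots,Z_{s_k}$. Given $\theta$, put $\phi_t=u(Z_{t-1})^\top\psi_t(\theta)$. Call stage $k$ good if*
$$\operatorname{dist}(\theta+\delta_kv,\mathcal A_k)\le s_k^{-1/2}\ \text{ for all }v\in U,\qquad\sum_{t\in\text{stage }k}\phi_t^2\ge(1-2\eta)\Gamma(s_k-s_{k-1}).$$
*Then there is $\theta\in B$ such that*
$$\mathbb P_\theta\big(\theta\in\mathcal A_J\text{ and fewer than }(1-\eta)J\text{ stages are good}\big)=o(1).$$

*Proof.* By (5.1) and (A.1), the second condition fails with probability $o(1)$ in each stage.

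For $\theta'\in\boldsymbol\Theta$, let $\tau(\theta')$ be the first $k$ with $\operatorname{dist}(\theta',\mathcal A_k)>s_k^{-1/2}$. Choose an integer $m=O(\log\log L)$ such that $\delta_k|v|\le s_{k-m}^{-1/2}$ for all $k>m$ and $v\in U$. Put
$$N_k(\theta')=\{k-m<\tau(\theta')\le k\},\qquad\text{so that}\qquad\sum_k\mathbb P_{\theta'}(N_k(\theta'))\le m.\tag{5.3}$$

Let $k>m$ and $\theta'=\theta+\delta_kv$. Suppose that $\theta\in\mathcal A_J$ and that the first condition fails for this $k$ and $v$. For $j\le k-m$ we have $\operatorname{dist}(\theta',\mathcal A_j)\le|\theta'-\theta|\le s_j^{-1/2}$. Hence $N_k(\theta')$ occurs.

Under $\mathbb P_\theta$, Taylor's formula and (A.1) give
$$\sum_{t\le s_k}\log\frac{p_\theta}{p_{\theta'}}(Z_{t-1},Z_t)=O_P(\sqrt{\log L})+(1-\eta)\big(|v|^2_{I(\theta)}+o_P(1)\big)\log L .$$
The likelihood ratio thus exceeds $L^{1-\eta/2}$ with probability $o(1)$. Since $N_k(\theta')$ is determined by time $s_k$,
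$$\mathbb P_\theta(N_k(\theta'))\le L^{1-\eta/2}\,\mathbb P_{\theta'}(N_k(\theta'))+o(1).$$
Integrate over $\theta\in B$, change the variable to $\theta'$, sum over $k$ and $v$, and use (5.3). We obtain
$$\int_B\mathbb E_\theta\big[\mathbb 1_{\{\theta\in\mathcal A_J\}}\,\#\{\text{stages that are not good}\}\big]\,d\theta\le Cm+CmL^{1-\eta/2}+o(J)=o(J).$$
The expectation is therefore $o(J)$ for some $\theta\in B$, and Markov's inequality completes the proof. $\square$

We will apply the lemma with
$$\rho=(1-9\eta)\Gamma\Lambda .$$
We have $\delta_k^2(s_k-s_{k-1})\ge2\eta(1-\eta)^2\log L$. So if at least $(1-\eta)J$ stages are good, then for large $L$,
$$\sum_{k\text{ good}}\ \sum_{t\in\text{stage }k}(1-\eta)^2\delta_k^2\phi_t^2\ \ge\ 2(1-8\eta)\Gamma\Lambda.\tag{5.4}$$

### 5.2 Proof of Theorem 5.1

*Step 1: approximating the true laws.* We may assume that $\mathcal K$ is closed under predictable convex combinations $\sum_{i\le n}c_t^iq_t^i$ of finitely many members. Indeed, by backward induction, such a combination gives no larger expected loss than a suitable predictable choice of one index at each time. Adding these combinations therefore leaves $\mathcal E_{\mathcal K}$ unchanged. The set of laws $\mathbb Q^q$ is then convex, since the kernel of a finite mixture is the combination with posterior weights.

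Put $c_0=(1-\alpha)/8$. By validity and (A.3), each $\mathbb P_\theta$ is at total variation distance less than $1-4c_0$ from some $\mathbb Q^q$. For fixed $T$, the map $\theta\mapsto\mathbb P_\theta$ is continuous in total variation. So finitely many strategies $q^1,\dots,q^n\in\mathcal K$ suffice for all $\theta$.

Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2d\nu$, and define
$$d_t(\theta)=\min_iH^2\big(q^i_t,p_\theta(Z_{t-1},\cdot)\big),\qquad\mathcal A_k=\Big\{\theta:\sum_{t\le s_k}d_t(\theta)\le C_0\Big\},$$
where $e^{-C_0/2}=c_0$. By R1, $\sqrt{d_t}$ is uniformly Lipschitz in $\theta$. Take $\theta$ from Lemma 5.4. There is then a constant $C_1$ such that, if stage $k$ is good,
$$\sum_{t\le s_k}d_t(\theta+\delta_kv)\le C_1\quad\text{for all }v\in U.\tag{5.5}$$

Let $q^\circ$ be the strategy among the $q^i$ that approximates $\mathbb P_\theta$, and let $\mathbb Q^\circ$ be its law. Put $h_t=H^2(q_t^\circ,p_\theta(Z_{t-1},\cdot))\ge d_t(\theta)$. Since $\int\sqrt{q^\circ_tp_\theta}\,d\nu\le e^{-h_t/2}$, successive integration gives
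$$\int\prod_t\big(\sqrt{q^\circ_tp_\theta}\,e^{h_t/2}\big)\,d\nu^{\otimes T}\le1 .$$
The measure $\mathbb P_\theta\wedge\mathbb Q^\circ$ has total mass at least $4c_0$. By the last display it gives mass at most $c_0$ to $\{\sum_th_t>C_0\}$. Outside this event, $\theta\in\mathcal A_J$. Hence the event
$$\Omega_0=\Big\{\sum_th_t\le C_0\text{ and at least }(1-\eta)J\text{ stages are good}\Big\}$$
satisfies $\mathbb Q^\circ(\Omega_0)\ge3c_0-o(1)$.

*Step 2: strategies indexed by signs.* We define $\chi_t\in\{0,1\}$ and $w_t$ recursively. Put $\chi_t=1$ if $t$ lies in some stage $k$ and
$$\sum_{s\le t}h_s\le C_0,\qquad\max_{v\in U}\sum_{s\le t}d_s(\theta+\delta_kv)\le C_1,\qquad\sum_{s<t}w_s^2<2\rho .$$
Otherwise put $\chi_t=0$. Thus $\chi_t$ is predictable. Let $\bar\phi_t$ be the conditional mean of $\phi_t$ under $q_t^\circ$, and put
$$w_t=\chi_t(1-\eta)\delta(t)(\phi_t-\bar\phi_t).$$
Since $\phi_t$ is bounded and is centered under $p_\theta$, we have $|\bar\phi_t|\le C\sqrt{h_t}$.

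On $\Omega_0$ the sum $\sum_tw_t^2$ must reach $2\rho$. Otherwise $\chi_t=1$ throughout the good stages by (5.5), and (5.4) with the triangle inequality in $\ell^2$ gives a contradiction. Hence
$$\sum_tw_t^2=2\rho+o(1)\quad\text{on }\Omega_0.\tag{5.6}$$

For $\sigma\in\{-1,1\}^T$, define $q^\sigma\in\mathcal K$ as follows. If $\chi_t=0$, put $q^\sigma_t=q_t^\circ$. If $\chi_t=1$, let $\theta_t'=\theta+\sigma_t\delta(t)u(Z_{t-1})$, let $i$ attain the minimum in $d_t(\theta_t')$, and put
$$q_t^\sigma=\eta q^\circ_t+(1-\eta)q_t^i .$$
We compare $q^\sigma_t$ with the probability density $\tilde q_t=q_t^\circ(1+\sigma_tw_t)$. Let $e_t=H^2(q^\sigma_t,\tilde q_t)$, which vanishes when $\chi_t=0$. When $\chi_t=1$, joint convexity of $H^2$ puts $q_t^\sigma$ within squared distance $h_t+d_t(\theta'_t)$ of
$$\eta p_\theta+(1-\eta)p_{\theta_t'}=p_\theta\big(1+\sigma_tw_t+O(\delta(t)^2+\sqrt{h_t})\big).$$
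It follows that $e_t\le C(h_t+d_t(\theta'_t)+\delta(t)^4)$. By the definition of $\chi_t$, each stage contributes at most $|U|C_1$ to $\sum_t\chi_td_t(\theta_t')$. Thus, for all signs and all paths,
$$\sum_te_t\le CL.\tag{5.7}$$

*Step 3: an auxiliary law.* Put $\beta=\sqrt{y/((1+\eta)\rho)}\ge1$. By (5.2), $\beta\max_t\delta(t)=o(1)$. Define
$$X_r=\sum_t\log(1+r\sigma_tw_t)\quad(r=1,\beta),\qquad d\mathbb M_\sigma=e^{X_\beta}d\mathbb Q^\circ .$$
Thus $\mathbb M_\sigma$ is the probability law with kernels $q_t^\circ(1+\beta\sigma_tw_t)$. The $w_t$ do not depend on $\sigma$. Therefore, on every path,
$$\text{the average of }e^{X_\beta}\text{ over }\sigma\text{ equals }1.\tag{5.8}$$

Draw $\sigma$ uniformly, and then draw $Z$ from $\mathbb M_\sigma$. The rest of this step refers to this joint law. By (5.8), $Z$ has law $\mathbb Q^\circ$. Given $Z$, the signs are independent with means $\beta w_t$. By (5.6) and Chebyshev's inequality, $\sum_t\sigma_tw_t=2\beta\rho+o_P(\beta\rho)$ on $\Omega_0$. Expanding the logarithms, we find that on $\Omega_0$,
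$$X_\beta=(1+o_P(1))\beta^2\rho=\frac{(1+o_P(1))\,y}{1+\eta},\qquad X_1=(2\beta-1)\rho+o_P(\beta\rho).\tag{5.9}$$

Let $Y=\sum_t\log(q^\sigma_t/q^\circ_t)(Z_t)$ and $\zeta_t=\sqrt{(q_t^\sigma/\tilde q_t)(Z_t)}-1$. Because $q_t^\sigma\ge\eta q_t^\circ\ge\frac\eta2\tilde q_t$, the variables $\zeta_t$ stay away from $-1$. Hence
$$Y-X_1=2\sum_t\log(1+\zeta_t)\ge2\sum_t\zeta_t-C\sum_t\zeta_t^2 .$$
Under $\tilde q_t$, the variable $\zeta_t$ has mean $-e_t/2$ and second moment at most $e_t$. The kernel of $\mathbb M_\sigma$ equals $\tilde q_t(1+O(\beta\delta(t)))$. Under that kernel, $\zeta_t$ therefore has mean at least $-e_t/2-C\beta\delta(t)\sqrt{e_t}$ and second moment at most $2e_t$.

By (5.2), (5.7) and the Cauchy–Schwarz inequality, these conditional means sum to at least $-C\beta L\sqrt{\log L}$. Both the mean of $\sum_t\zeta_t^2$ and the variance of the martingale part of $\sum_t\zeta_t$ are $O(L)$. Since $\rho$ has order $L\log L$,
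$$Y\ge X_1-o_P(\beta\rho).\tag{5.10}$$

*Step 4: the loss.* Let $A_\sigma$ be the set of paths of positive $\mathbb Q^\circ$-density on which
$$X_\beta\le y\qquad\text{and}\qquad Y\ge(2-\eta)\beta\rho-\rho .$$
By (5.9) and (5.10), the average of $\mathbb M_\sigma(A_\sigma)$ over $\sigma$ is at least $2c_0$ for large $L$. So $\mathbb M_\sigma(A_\sigma)\ge c_0$ for at least a fraction $c_0$ of all $\sigma$.

Define the loss
$$\ell_\sigma=T^{-d-1}e^{X_\beta-y}\,\mathbb 1_{A_\sigma}.$$
By (2.3) and (5.8), the average of $\mathcal R(\ell_\sigma)$ is at most $Ce^{-y}/T$. We can therefore fix $\sigma$ with $\mathcal R(\ell_\sigma)\le e^{-y}$ and $\mathbb M_\sigma(A_\sigma)\ge c_0$. For this $\sigma$,
$$\mathcal E_{\mathcal K}(\ell_\sigma)\ge\int\ell_\sigma e^Y\,d\mathbb Q^\circ=T^{-d-1}e^{-y}\int_{A_\sigma}e^Y\,d\mathbb M_\sigma\ge c_0T^{-d-1}e^{-y+(2-\eta)\beta\rho-\rho}.$$
By (2.2), $\log T=o(\beta\rho)$. Hence, for large $L$,
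$$\log(1/F_{\mathcal K}(y))\le y-2g_\eta\sqrt{y\Lambda}+\Gamma\Lambda,\qquad g_\eta=(1-\eta)\sqrt{\frac{(1-9\eta)\Gamma}{1+\eta}} .$$

As $\eta\to0$ we have $g_\eta\to\sqrt\Gamma$, and $2\sqrt\Gamma(\sqrt\Gamma-\sqrt{\Gamma-\varepsilon})>\varepsilon$. So $\eta$ can be chosen at the outset to satisfy $2\sqrt\Gamma(g_\eta-\sqrt{\Gamma-\varepsilon})\ge\varepsilon$. Since $y\ge\Gamma\Lambda$, the last bound is then at most $\big(\sqrt y-\sqrt{(\Gamma-\varepsilon)\Lambda}\big)^2$. Finally, taking $c$ small makes $L\ge\log(1/c)$ as large as needed. $\square$

### 5.3 Proof of Theorem 5.2

Use the stages for $y=\Gamma\Lambda(1)$, so that $\Lambda\sim\Lambda(1)$. Apply Lemma 5.4 to $\mathcal A_k=\bigcap_{t<s_k}\mathcal T_t$. For the resulting $\theta$, let $\Omega_1$ be the event that $\theta$ belongs to all the regions.

For $t$ in stage $k$, put $\chi_t=1$ if $\sum_{s<t}w_s^2<2\rho$ and $\mathcal T_{t-1}$ contains, for each $v\in U$, a point within $s_k^{-1/2}$ of $\theta+\delta_kv$. In all other cases put $\chi_t=0$. Let $w_t=\chi_t(1-\eta)\delta(t)\phi_t$, define $X_1$ as before, and put $d\mathbb M_\sigma=e^{X_1}d\mathbb P_\theta$.

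By Lemma 5.4 and (5.4), relation (5.6) holds on a subset of $\Omega_1$ of $\mathbb P_\theta$-probability at least $1-\alpha-o(1)$. Let
$$A_\sigma=\Omega_1\cap\{X_1\ge(1-\eta)\rho\}.$$
The argument for (5.9), with $\beta=1$, shows that the average of $\mathbb M_\sigma(A_\sigma)$ is at least $1-\alpha-o(1)$. By (2.3), (5.8) and Markov's inequality, the average of $\mathcal R(\mathbb 1_{A_\sigma})$ is at most $CT^de^{-(1-\eta)\rho}$. For small $\eta$ and large $T$, some $\sigma$ therefore satisfies
$$\mathbb M_\sigma(A_\sigma)\ge1-\alpha-\varepsilon/2,\qquad\mathcal R(\mathbb 1_{A_\sigma})\le e^{-(\Gamma-\varepsilon)\Lambda(1)} .$$

It remains to let Nature imitate $\mathbb M_\sigma$. The set $(1-\eta)U$ lies in the interior of the convex hull of $U$, and $s_k^{-1/2}=o(\delta_k)$. So when $\chi_t=1$, the point $\theta+\sigma_t(1-\eta)\delta(t)u(Z_{t-1})$ is a convex combination of $|U|$ points of $\mathcal T_{t-1}$, each within $C\delta(t)$ of $\theta$. The points and the weights can be selected measurably. The corresponding mixture of kernels equals $p_\theta(1+\sigma_tw_t+O(\delta(t)^2))$.

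Let $\mathbb Q'$ use this mixture when $\chi_t=1$, and $p_\theta$ otherwise. Its relative entropy with respect to $\mathbb M_\sigma$ is $O(\sum_t\delta(t)^4)=o(1)$. Replace $p_\theta$ by an admissible kernel whenever $\theta\notin\mathcal T_{t-1}$. This does not change the law on $\Omega_1$. As in Step 1 above, mixtures do not increase $\mathcal E_{\mathcal T}$. Hence
$$\mathcal E_{\mathcal T}(\mathbb 1_{A_\sigma})\ge\mathbb Q'(A_\sigma)\ge1-\alpha-\varepsilon .\qquad\square$$

**Remark 5.5.** (i) Without learning, the price is exponential in $T$. Take $\mathcal T_t=\boldsymbol\Theta$, and let Nature switch between two parameters at time $T/2$. The averages of $g$ over the two halves then differ by a fixed amount with probability tending to one. By (A.1), this event has probability at most $Ce^{-cT}$ under every $\mathbb P_\theta$.

(ii) The lower bounds concern the worst loss, and a particular control problem may have a smaller gap. They apply to criteria defined by a family of laws. Criteria that also charge Nature a penalty are outside their scope.

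## 6 Examples

We begin with regions of a fixed pointwise level. They are not confidence sequences, and the Gaussian model does not satisfy R1, but (1.1) can be tested directly.

**Example 6.1.** Let the $Z_t$ be independent $\mathcal N(\theta,1)$, with $\boldsymbol\Theta=\mathbb R$. For $t\ge1$, let $\mathcal T_t=[\bar Z_t-z/\sqrt t,\ \bar Z_t+z/\sqrt t]$, where $\bar Z_t$ is the sample mean and $z>0$. Put
$$W=\sum_{1\le t<T}\frac{Z_{t+1}-\bar Z_t}{\sqrt t},\qquad H_T=\sum_{1\le t<T}\frac1t .$$
Under every $\mathbb P_\theta$, the variable $W$ is centered Gaussian with variance at most $H_T+2$. If Nature always plays the right endpoint, then $W\sim\mathcal N(zH_T,H_T)$. For the loss $\mathbb 1_{\{W\ge zH_T/2\}}$ we get $V^{AR}\to1$, while $V^R=O(T^{-z^2/8})$.

**Example 6.2.** For independent observations $I(\theta,x)=I(\theta)$, so $\Gamma=1$ in every dimension. Consider portfolio selection as in [BCCCJ19], with a return model satisfying R1–R3. Let the loss be $W_T^{1-a}$, where $W_T>0$ is terminal wealth and $a>1$. A value $V$ corresponds to the certainty-equivalent growth rate $\log V/((1-a)T)$. By part 2 of Theorem 4.2, the adaptive robust growth rate is at least the robust one minus $C/((a-1)\sqrt T)$. Thus (1.1) holds asymptotically for growth rates, whatever the trading constraints or transaction costs.

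**Example 6.3.** Let $E$ be finite with at least two points. Let the rows of the transition matrix range independently over convex bodies in the interior of the simplex. Then $I(\theta)$ is block diagonal, and $I(\theta,x)$ has a single non-zero block. Hence $\gamma(\theta,x)$ is the reciprocal of the stationary probability of $x$, and
$$\Gamma=|E|,\qquad\text{although }d=|E|(|E|-1).$$
At the other extreme, suppose that each $I(\theta,x)$ has rank at most one, as when $\theta$ acts on each transition through a scalar index. The largest eigenvalue is then the trace, and $\Gamma=d$.

**Example 6.4.** The results also cover a basic case in which controls change the law of the observations. Consider a finite Markov decision process with $n$ state–action pairs, whose transition vectors range independently over convex bodies as in Example 6.3. Losses may depend on the actions, and Nature's kernels may depend on past and current actions. Define validity and the gap over all pairs of a randomized policy and a loss. Then the sharp constant is $n$.

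For the upper bound, run the scheme of Section 4 separately on the transitions out of each pair, with tolerance $\alpha/n$. Each pair's transitions can be read off an independent, identically distributed sequence. The product of the regions is therefore a confidence sequence under every policy. Proposition 3.2 and Lemma 4.1 hold on every path for each pair, with $\Gamma=1$. Add these $n$ bounds. The proof of Theorem 4.2 then applies, with "$t\le y$" replaced by the predictable condition that the transition is among the first $y$ out of its pair.

For the lower bound, choose the actions uniformly at random. The state–action process satisfies M and R1–R3, and the computation of Example 6.3 gives $\Gamma=n$. A valid rectangular family for the decision process induces one for this chain, so Theorem 5.1 applies.

## A Appendix

### A.1 Standard facts

By R1, the transition densities are bounded below uniformly in $\theta$. Hoeffding's inequality for uniformly ergodic chains [GO02], applied to consecutive pairs, gives the following. If $|f|\le1$ and $\bar f(\theta)$ is the stationary mean of $f$, then for all $s\ge0$, $n\ge1$, $x>0$ and $\theta$,
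$$\mathbb P_\theta\Big(\Big|\frac1n\sum_{t=s+1}^{s+n}f(Z_{t-1},Z_t)-\bar f(\theta)\Big|>x\Big)\le Ce^{-cnx^2}.\tag{A.1}$$

Let $M$ be a martingale starting at zero, with increments bounded by $b$. Freedman's inequality [Fre75] states that
$$\mathbb P(M_n\ge x,\ \langle M\rangle_n\le v)\le\exp\big(-x^2/(2v+2bx)\big).\tag{A.2}$$

Let a probability measure $\mathbb P$ and a convex family $\mathcal Q$ of probability measures be dominated by one probability measure. The minimax theorem for tests [Kra55] states that
$$\inf_{\mathbb Q\in\mathcal Q}\ \sup_A\big(\mathbb P(A)-\mathbb Q(A)\big)=\sup_{0\le\ell\le1}\Big(\int\ell\,d\mathbb P-\sup_{\mathbb Q\in\mathcal Q}\int\ell\,d\mathbb Q\Big).\tag{A.3}$$

### A.2 Technical supplement

**Proof of Proposition 3.1.** The transition operator is a uniform strict contraction on the functions of $L^1(\nu)$ with integral zero. It is continuously differentiable in $\theta$ in operator norm. By the implicit function theorem, $\theta\mapsto\pi_\theta$ is continuously differentiable into $L^1(\nu)$. The same then holds for $f_\theta(x,x')=\pi_\theta(x)p_\theta(x,x')$, as a map into $L^1(\nu\otimes\nu)$.

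The function $f_\theta$ determines $\pi_\theta$, and hence $p_\theta$. So $\theta\mapsto f_\theta$ is injective by R3. If $\partial_vf_\theta=0$, then integration in $x'$ gives $\partial_v\pi_\theta=0$. Hence $\partial_vp_\theta=0$, and $v=0$ by R2.

Consider the functions
$$\int_0^1\partial_vf_{\theta+s(\theta'-\theta)}\,ds,\qquad\theta,\theta'\in\boldsymbol\Theta,\quad|v|=1,\quad\theta'-\theta\in[0,\infty)v .$$
They form a compact subset of $L^1$ that does not contain zero. This set includes all the quotients $(f_{\theta'}-f_\theta)/|\theta'-\theta|$. By compactness, there are bounded $g_1,\dots,g_N$ such that $\max_i|\int g_if|\ge c$ for every $f$ in the set. This proves the first assertion.

By its definition, $a_0$ satisfies $|a_0-\theta|\le C|n_0^{-1}\sum_{t\le n_0}g(Z_{t-1},Z_t)-\mu(\theta)|$. The second assertion follows from (A.1). $\square$

**Proof of Proposition 3.3.** Fix $\theta$, write $I=I(\theta)$, and put $S_k=\sum_{t_0<t\le t_k}\psi_t(\theta)$. Here $o(1)$ refers to $T\to\infty$, uniformly in $k$ and $\theta$. Since $K\le C\log T$ and $m_k\ge\log T$, we have $\kappa_k\le C\log m_k$. Consider the following three events.

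(a) $|a_0-\theta|\le m_1^{-9/20}$.

(b) In each block $j<K$, the averages of $-\Psi_t(\theta)$, $I(\theta,Z_{t-1})$ and $\gamma(\theta,Z_{t-1})$ are within $m_{j+1}^{-1/4}$ of their stationary means.

(c) $|S_k|^2_{I^{-1}}\le m_k\kappa_k/(1+\eta)$ for $1\le k\le K$.

Events (a) and (b) have probability $1-o(1)$, by Proposition 3.1 and (A.1).

For (c), choose a finite set $\mathcal V$ of unit vectors with $\max_{v\in\mathcal V}v^\top w\ge(1+\eta)^{-1/4}|w|$ for all $w$. On (b), the predictable variation of $v^\top I^{-1/2}S_k$ is $(1+o(1))m_k$. Since $\kappa_k=o(m_k)$, inequality (A.2) bounds the probability that (b) holds and (c) fails by
$$|\mathcal V|\sum_{k=1}^K\exp\Big(-\frac{\kappa_k}{2(1+\eta)^2}\Big)\le|\mathcal V|\,e^{-\kappa_*/8}\sum_{j\ge1}j^{-1-\eta}.$$
Choose $\kappa_*$ so that this is at most $\alpha/2$. For large $T$, the three events hold together with probability at least $1-\alpha$.

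On their intersection we argue by induction. Suppose that $a_j$ has been accepted and $|a_j-\theta|\le m_{j+1}^{-9/20}$ for all $j<k$. Taylor's formula and (b) give
$$\nabla D_k(\theta)=S_k+O\Big(\sum_{j<k}m_{j+1}^{1/10}\Big)=S_k+O(m_k^{1/10}),\qquad J_k:=-\nabla^2D_k=m_k(I+o(1)).$$
Thus $D_k$ is strictly concave, and $a_k$ is the projection of $\theta+J_k^{-1}\nabla D_k(\theta)$ onto $\boldsymbol\Theta$ in the norm $|\cdot|_{J_k}$. Projection onto a convex set containing $\theta$ does not increase the distance to $\theta$. By (c),
$$m_k|a_k-\theta|_I^2\le(1+o(1))\frac{\kappa_k}{1+\eta}.$$
In particular, $|a_k-\theta|\le C\sqrt{\log m_k/m_k}\le m_{k+1}^{-9/20}$. Hence $I(a_k)=I+o(1)$, and $m_k|a_k-\theta|^2_{I(a_k)}\le\kappa_k$.

Moreover, $|a_k-a_{k-1}|\le2m_k^{-9/20}\le m_k^{-2/5}$, so the first test in (3.2) is passed. The second is passed by (b), since $\gamma(\cdot,x)$ is Lipschitz uniformly in $x$. So $a_k$ is accepted, and the induction is complete. $\square$
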